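# Self-Tuned Thresholding under Adversarial Contamination: Sharp Adaptivity to the Strengths of Signals and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression with $n$ observations, $p$ covariates, $s$ active coefficients and $o$ corrupted responses. We give an iterative thresholding algorithm that does not know $s$, $o$ or the noise level $\sigma$. Its error is of order $\sigma\sqrt{s/n}$ plus a contamination term once the active coefficients exceed a multiple of $\sigma\sqrt{\log(ep/s)/n}$. This sharpens the signal-adaptive bound of Liu and Yang (2026), under weaker conditions on the signal and the sample size. If the outlier locations are independent of the data and the outliers have size at least $b\sigma$, the contamination term is $\sigma(o/n)e^{-(b-C)_+^2/2}$. A matching lower bound shows that the oracle rate becomes attainable at $b=\sqrt{\log(o^2/(ns))}+O(1)$. If the adversary also chooses the locations, large outliers do not help, and an exponential-time estimator attains the exact signal-dependent minimax rate.

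## 1 Introduction

The cost of corrupted responses depends on their number, their size and the way they were chosen. We study these effects in the model
$$Y=X\beta^*+\sqrt n\,\theta^*+\xi,\qquad \|\beta^*\|_0\le s,\quad \|\theta^*\|_0\le o. \tag{1.1}$$
Here $X\in\mathbb R^{n\times p}$ is a random design, and $\xi$ is noise of level $\sigma$, independent of $X$. Put $\epsilon=o/n$. We distinguish three kinds of contamination.

- **Adaptive.** The vector $\theta^*$ may depend on $(X,\xi)$ in any way. We write $O^*=\operatorname{supp}(\theta^*)$.
- **Fixed-location.** The vector $\theta^*$ vanishes outside a set $O^*$ that has size at most $o$ and is independent of $(X,\xi)$. Its values on $O^*$ may depend on $(X,\xi)$ in any way.
- **Oblivious.** The pair $(\theta^*,\xi)$ is independent of $X$.

In the first two cases, the contamination has *strength* $b\ge0$ if $\sqrt n|\theta_i^*|\ge b\sigma$ for all $i\in O^*$. Strength $0$ is no restriction.

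The main result of Liu and Yang (2026, Theorem 2) concerns their two-stage AC-IHT estimator, whose thresholds depend on $(s,o,\sigma)$. For $n\gtrsim s\log p+o\log n$, it states that with probability $1-\varrho-O(p^{-2}+n^{-3})$ the $\ell_2$ error is at most of order
$$\sigma\Big(\sqrt{\tfrac{s+\log(1/\varrho)}n}+\tfrac{s\log p+o\log n}{n}\Big)\quad\text{if}\quad \min_{j:\beta_j^*\ne0}|\beta_j^*|\gtrsim\sigma\Big(\sqrt{\tfrac{\log p}n}+\tfrac{o\log n}{n\sqrt s}\Big). \tag{1.2}$$
Without the signal condition, their bound is $\sigma(\sqrt{s\log p/n}+\epsilon\log n)$. Their Theorem 3 removes the second term of the error in (1.2) when, in addition, $b\gtrsim\sqrt{\log n}+s\log p/\sqrt{no}$. Its proof treats the locations as fixed.

### 1.1 Literature review

**Adversarial contamination.** Dalalyan and Thompson (2019) showed that the $\ell_1$-penalized Huber estimator is optimal up to logarithms. Thompson (2020) and Minsker, Ndaoud and Wang (2024) obtained the rate $\sqrt{s\log(ep/s)/n}+\epsilon\log(1/\epsilon)$. The best polynomial-time contamination terms we know for sub-Gaussian designs are $\epsilon\sqrt{\log(1/\epsilon)}$ for adaptive locations and $\epsilon$ for fixed locations. Sasai and Fujisawa (2025) attain the first without knowing $(s,o,\sigma)$; for the second see Chinot (2020) and Shen et al. (2023). These bounds do not improve when the coefficients or the outliers are large.

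Without computational constraints, Gao (2020) attains the term $\epsilon$ under Huber contamination and Gaussian noise. Li and Neykov (2026) obtain $\epsilon\log(e/\epsilon)$ under adaptive contamination, allowing the noise to depend on the design. For Gaussian designs and Huber contamination of the responses, Diakonikolas et al. (2026) show that the dense minimax rate is $\sqrt{p/n}+\epsilon/\sqrt{\log(e+n\epsilon^2/p)}$. They also give evidence that efficient algorithms cannot improve on $\epsilon$. Oblivious outliers do not prevent consistency (Bhatia et al., 2017; d'Orsi, Novikov and Steurer, 2021).

**Signal adaptivity.** Without contamination, the minimax rate drops to $\sigma\sqrt{s/n}$ at signal level $\sigma\sqrt{\log(ep/s)/n}$ (Ndaoud, 2019). Hard thresholding attains this rate adaptively (Ndaoud, 2020; see also Zhang et al., 2025), while the Lasso and Slope do not (Bellec, 2018). In dense regression, Hammouda, Ndaoud and Seghouane (2024) show that a redescending estimator removes the bias of very large outliers. They note that their condition on the outlier size is not optimal.

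### 1.2 Motivation and inspiration

Liu and Yang leave open the logarithmic gap between their bounds, guarantees for data-driven tuning, and designs that are not sub-Gaussian. Their lower bounds also contaminate the covariates, and do not involve the size of the outliers. We therefore ask:

> *What is the minimax rate in (1.1) as a function of both signal strengths? Can one algorithm attain it without knowing them, or $s$, $o$ and $\sigma$?*

Our algorithm combines known devices. Iterated hard thresholding as a route to signal adaptivity comes from Ndaoud (2020), and its use with two threshold scales from Liu and Yang. The step-up threshold is a version of that in Abramovich et al. (2006). We apply firm thresholding (Gao and Bruce, 1997) to the residuals. By the correspondence of She and Owen (2011), this gives a redescending score of Hampel type.

The main difference from AC-IHT is that we do not try to identify the outliers. We threshold residuals at order $\sigma$ rather than $\sigma\sqrt{\log n}$, and so may flag a small fraction of clean observations. This causes no bias, because the design is centered and independent of the noise.

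### 1.3 Main contributions

- **A sharper bound without tuning.** Theorem 1 removes the term $s\log p/n$ from (1.2) and reduces the contamination term as shown in Table 1. Its signal condition is of optimal order and does not involve $o$. It requires only $n\gtrsim s\log(ep/s)+o$.
- **The critical outlier strength.** For fixed locations, the oracle rate becomes attainable at $b=\sqrt{\log(o^2/(ns))}$, up to an additive constant (Corollary 2). This holds for every design in our class.
- **The strong oracle property under separate conditions.** Theorem 2 removes the cross terms from both signal conditions of Liu and Yang's Theorem 3.
- **The exact rate for adaptive locations.** Theorem 3 gives a signal-adaptive bound with contamination term $\epsilon$, in exponential time. It allows heavy-tailed and contaminated covariates.

**Table 1.** Contamination terms, in units of $\sigma$. To each entry add $\sqrt{s/n}$ for strong signals, or $\sqrt{s\log(ep/s)/n}$ for weak signals.

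| Contamination | Algorithm 1 | Minimax lower bound |
|---|---|---|
| Oblivious | $0$ | $0$ |
| Fixed-location, strength $b$ | $\epsilon\,e^{-(b-C_b)_+^2/2}$ | $\epsilon\,e^{-(b+1)^2/2}$ (worst case over designs) |
| Adaptive, any strength | $\epsilon\sqrt{\log(e/\epsilon)}$ | $\epsilon$ (attained in Theorem 3) |

For weak signals and $b=0$, the upper bounds recover rates known from the works above. The new content is the dependence on the two signal strengths.

### 1.4 Organization of the paper

Section 2 defines the algorithm, Section 3 states the guarantees, and Section 4 discusses extensions and limitations. The proofs are in the appendices.

**Notation.** We write $X_i$ for the $i$-th row of $X$, $X_{J,T}$ for a submatrix, and $\|\cdot\|$ for the Euclidean or operator norm. The $k$-th largest absolute entry of $v$ is $|v|_{(k)}$. The standard normal density and distribution function are $\phi$ and $\Phi$. Let $S^*=\operatorname{supp}(\beta^*)$, $x=\log(1/\varrho)$ and $\ell_k=\log(ep/k)$. The map $k\mapsto k\ell_k$ is increasing on $\{0,\dots,p\}$, with $0\ell_0=0$. For $T\supseteq S^*$ and $y\ge0$, put
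$$d(T)=s+x+f\ell_f\ \text{ with } f=|T\setminus S^*|,\qquad W_\beta(y)=\Big\{\sum_j\beta_j^2\,\mathbf 1(|\beta_j|<y)\Big\}^{1/2}.$$
Unless stated otherwise, constants depend only on the number $M$ in Assumption 1.

## 2 The Self-Tuned Algorithm

Define the score
$$\psi_\tau(r)=\operatorname{sign}(r)\min\{|r|,(2\tau-|r|)_+\},$$
applied entrywise. It is 1-Lipschitz and bounded by $\tau$. It equals $r$ on $[-\tau,\tau]$ and vanishes outside $[-2\tau,2\tau]$.

The algorithm uses constants $\alpha,\nu,K,A$ that depend only on $M$; they are specified in Proposition 1. Let $m=\max\{k\le p:k\ell_k\le\nu n\}$.

### 2.1 The first stage: self-tuned thresholding iteration

**Algorithm 1.** Start at $\beta^0=0$. Given $\beta^t$, put $r^t=Y-X\beta^t$ and perform three steps.

**Step 1 (threshold update).** Set
$$\tau=K|r^t|_{(\lceil\alpha n\rceil)},\qquad \lambda_k=A\tau\sqrt{\ell_k/n}\quad(1\le k\le m).$$

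**Step 2 (gradient update).** Set
$$\theta^t=\frac{r^t-\psi_\tau(r^t)}{\sqrt n},\qquad H=\beta^t+\frac1{2Mn}X^\top\psi_\tau(r^t).$$
Thus $H$ is a least squares gradient step with $\theta$ held at $\theta^t$.

**Step 3 (step-up thresholding).** Let $\hat k=\max\{k\le m:|H|_{(k)}\ge\lambda_k\}$, with $\max\emptyset=0$. Obtain $\beta^{t+1}$ by keeping $\hat k$ entries of $H$ of largest absolute value and setting the others to zero.

Each iteration costs two matrix-vector products and two sorts.

### 2.2 The second stage: fixed thresholding iteration

This stage is needed only for exact support recovery, and it uses $\sigma$.

**Algorithm 2.** Start at the output $\tilde\beta^0$ of Algorithm 1. Repeat Steps 2 and 3 with
$$\tau=\tau^\ddagger:=C_3\sigma\sqrt{\log(2n/\varrho)},\qquad \lambda_1=\dots=\lambda_m=\lambda^\ddagger:=C_3\sigma\sqrt{\log(2p/\varrho)/n},$$
where $C_3$ is a large constant. Denote the iterates by $(\tilde\beta^t,\tilde\theta^t)$.

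## 3 Theoretical Guarantees

**Assumption 1 (Design and noise).** The rows of $X$ are i.i.d. with covariance $\Sigma$. For some $M\ge1$, we have $\Lambda_{\min}(\Sigma)\ge1/M$ and $\mathbf Ee^{X_iu}\le e^{M\|u\|^2/2}$ for all $u\in\mathbb R^p$. The $\xi_i$ are independent of each other and of $X$, and $\mathbf Ee^{v\xi_i}\le e^{\sigma^2v^2/2}$ for all $v\in\mathbb R$.

**Assumption 2 (Sample size).** We have $1\le s\le p$, $\varrho\in(0,1)$ and $s\ell_s+o+\log(1/\varrho)\le c_0n$, for a small constant $c_0$.

Assumption 1 is implied by the assumptions of Liu and Yang. The next proposition collects all the probabilistic facts needed for Algorithm 1. Write $r^*=\xi+\sqrt n\theta^*$ and $\varsigma_i=2\cdot\mathbf 1(\xi_i>0)-1$.

**Proposition 1 (Design and score).** There are constants $\alpha_0\in(0,1)$ and $C_1\ge1$ with the following property. Define
$$\omega=\frac1{64M^2},\quad c_1=\frac1{32M}\sqrt{\frac{\alpha_0}{2M}},\quad \alpha=\frac{c_1^2}{4M},\quad K=1+\frac1{c_1}\sqrt{\frac{4M}{\alpha_0}},\quad A=\frac{C_1}\omega,$$
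$$K_0=\sqrt{2\log(32/\alpha)},\quad C_2=K\big(K_0+\sqrt{8M/\alpha}\big),\quad C_a=AC_2/\omega,\quad C_b=2C_2,$$
and
$$\Delta=\begin{cases}\Delta_{\rm ad}:=\epsilon\sqrt{\log(e/\epsilon)}&\text{(adaptive)},\\ \epsilon\exp\{-(b-C_b)_+^2/2\}&\text{(fixed-location, strength }b),\\ 0&\text{(oblivious)}.\end{cases}$$
Suppose Assumptions 1 and 2 hold, with $\nu$ and $c_0$ small enough. Then, with probability at least $1-\varrho$:

1. For every $3m$-sparse $u$, $\ \frac n{2M}\|u\|^2\le\|Xu\|^2\le2Mn\|u\|^2$.
2. For every $3m$-sparse $u$ and every $|J|\le\alpha_0n$, $\ \|X_{J,\cdot}u\|^2\le\frac n{8M}\|u\|^2$.
3. At most $\alpha n/4$ indices have $|\xi_i|>K_0\sigma$.
4. For every $T\supseteq S^*$, $\ \|X_{\cdot,T}^\top\varsigma\|\le C_1\sqrt{n\,d(T)}$.
5. For every $T\supseteq S^*$ and $0\le\tau\le C_2\sigma$,
$$\tfrac1n\|X_{\cdot,T}^\top\psi_\tau(r^*)\|\le C_1\tau\big(\sqrt{d(T)/n}+\Delta\big).$$
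For $\tau>C_2\sigma$, the same holds with $\Delta_{\rm ad}$ in place of $\Delta$.

Part 5 is uniform in $\tau$, which permits a data-driven threshold. It charges a logarithm only for coordinates outside $S^*$.

### 3.1 Property of the first stage estimation

Put $\kappa=1-4\omega=1-1/(16M^2)$.

**Theorem 1 (Signal-adaptive estimation).** Under Assumptions 1 and 2, with probability at least $1-\varrho$, the iterates of Algorithm 1 satisfy, for all $t\ge0$,
$$\|\beta^t-\beta^*\|\le\kappa^t\|\beta^*\|+C\bigg\{\sigma\sqrt{\frac{s+\log(1/\varrho)}n}+W_{\beta^*}\Big(C_a\sigma\sqrt{\frac{\log(ep/s)}n}\Big)+\sigma\Delta\bigg\}.$$

The bound is uniform in $t$, so no early stopping is needed. From now on, the output of Algorithm 1 is $\hat\beta=\beta^t$ for any $t\ge16M^2\log(1+\sqrt n\|\beta^*\|/\sigma)$. The first term is then at most $\sigma/\sqrt n$. Since $W_{\beta^*}(y)\le y\sqrt s$, we obtain the following.

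**Corollary 1 (Two regimes).** On the same event,
$$\|\hat\beta-\beta^*\|^2\lesssim\begin{cases}\sigma^2\Big(\dfrac{s+\log(1/\varrho)}n+\Delta^2\Big)&\text{if }\min_{j\in S^*}|\beta_j^*|\ge C_a\sigma\sqrt{\ell_s/n},\\[2mm] \sigma^2\Big(\dfrac{s\ell_s+\log(1/\varrho)}n+\Delta^2\Big)&\text{always}.\end{cases}$$

Theorem 1 also interpolates between the regimes: a few weak coefficients cost only their own norm.

**Remark 1 (Sparsity and selection).** Suppose $|S^*|=s$ is known, as it is for AC-IHT. Let $\hat S$ index the $s$ largest entries of $\hat\beta$. Restricting $\hat\beta$ to $\hat S$ at most doubles its error. Hence
$$|\hat S\triangle S^*|\le8\|\hat\beta-\beta^*\|^2\big/\min_{j\in S^*}|\beta_j^*|^2.$$
Under the signal condition in (1.2), with a large constant, this is $O((s+x)/\log p+s/\log n)$. The restriction $o^2\log^2n\ll ns\log p$ in Corollary 1 of Liu and Yang is therefore not needed.

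### 3.2 Property of the two-stage estimation

Let $\beta^\dagger$ be the least squares estimator that uses only the covariates in $S^*$ and the observations outside $O^*$.

**Theorem 2 (Strong oracle property).** Suppose Assumptions 1 and 2 hold and the contamination is fixed-location. Suppose also that
$$\min_{j\in S^*}|\beta^*_j|\ge2\lambda^\ddagger/\omega,\qquad b\sigma\ge3\tau^\ddagger.$$
Then, with probability at least $1-2\varrho$, we have $\|\tilde\beta^t-\beta^\dagger\|\le\kappa^t\sigma$ for all $t\ge0$. On the same event, $\operatorname{supp}(\tilde\beta^t)=S^*$ and $\operatorname{supp}(\tilde\theta^t)=O^*$ for all $t\ge C\log n$.

For $\varrho=p^{-2}+n^{-3}$, the conditions read $\min_{S^*}|\beta_j^*|\gtrsim\sigma\sqrt{\log p/n}$ and $b\gtrsim\sqrt{\log n}$. Neither involves $s$ or $o$.

### 3.3 The exact rate under adaptive contamination

The factor $\sqrt{\log(e/\epsilon)}$ in $\Delta_{\rm ad}$ is not statistically necessary. We show this with a tournament of robust tests, in the manner of Baraud, Birgé and Sart (2017) and Lugosi and Mendelson (2020). We first take differences of pairs of observations, as in Sasai and Fujisawa (2025).

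In this subsection the adversary may replace any $o$ pairs $(X_i,Y_i)$ after seeing the sample. The clean rows are i.i.d., and we assume only that, for some $\kappa_0\in(0,1]$,
$$\mathbf P\big(|(X_1-X_2)u|\ge\kappa_0\|u\|\big)\ge\kappa_0\quad\text{for all }u\in\mathbb R^p. \tag{3.1}$$
The $\xi_i$ are independent of each other and of the clean design, with $\mathbf E|\xi_i|\le\sigma$. Assumption 1 implies these conditions, by the Paley–Zygmund inequality. Constants here depend only on $\kappa_0$.

Let $N=\lfloor n/2\rfloor$, and let $(\bar X_i,\bar Y_i)$ be observation $2i$ minus observation $2i-1$. Let $\chi$ be the projection onto $[-L\sigma,L\sigma]$, where $L=1+16/\kappa_0$. With $\operatorname{sign}(0)=0$ and a large constant $C_4$, define
$$G(\beta,\beta')=\frac{\|\beta-\beta'\|\wedge\sigma}N\sum_{i=1}^N\operatorname{sign}\big(\bar X_i(\beta'-\beta)\big)\,\chi\Big(\bar Y_i-\bar X_i\frac{\beta+\beta'}2\Big)+\frac{C_4\sigma^2\ell_s}n\big(\|\beta\|_0-\|\beta'\|_0\big).$$
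Let $\check\beta$ minimize $\sup_{\beta'}G(\beta,\beta')$ to within $\sigma^2/n$, where both vectors are $s$-sparse. The criterion is semialgebraic, so a measurable choice exists.

**Theorem 3 (No logarithmic loss).** In this setting and under Assumption 2, with probability at least $1-\varrho$,
$$\|\check\beta-\beta^*\|^2\lesssim\sigma^2\Big(\frac{s+\log(1/\varrho)+s_w\ell_s}n+\epsilon^2\Big),$$
where $s_w=\#\{j\in S^*:|\beta_j^*|<C\sigma\sqrt{\ell_s/n}\}$.

The proof uses the independence of noise and design, and (3.1) excludes an intercept. For an intercept under sub-Gaussian noise, the term $\epsilon\sqrt{\log(1/\epsilon)}$ is unavoidable (Minsker, Ndaoud and Wang, 2024, Theorem 2.3).

### 3.4 Minimax lower bounds

We return to (1.1), with clean covariates. Let $\mathcal B(s,a)$ be the set of $s$-sparse vectors whose nonzero entries are at least $a$ in absolute value. Call $R$ a *lower rate* if
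$$\inf_{\hat\beta}\ \sup\ \mathbf P\big(\|\hat\beta-\beta^*\|\ge cR\big)\ge\tfrac14$$
for a constant $c>0$. The supremum is over $\beta^*\in\mathcal B(s,a)$ and over contaminations of the given kind and strength.

**Theorem 4 (Estimation lower bounds).** Fix any design satisfying Assumption 1, and let $\xi\sim\mathcal N(0,\sigma^2I_n)$. Let $a,b\ge0$ and $o\le n$, and put $\epsilon_b=\epsilon\,\Phi(-b)$.

1. For all three kinds of contamination, $\sigma\sqrt{s/n}$ is a lower rate. If $a\le c\sigma\sqrt{\ell_s/n}$, so is $\sigma\sqrt{s\ell_s/n}$.
2. For adaptive contamination of strength $b$, $\sigma\epsilon$ is a lower rate.
3. For fixed-location contamination of strength $b$, $\sigma\epsilon_b/\sqrt{\log(e+n\epsilon_b^2/s)}$ is a lower rate. If $|X_{11}|\le\sqrt M$ almost surely, as for a Rademacher design, so is $\sigma\epsilon_b$.

Part 1 is classical. For $b=0$, parts 2 and 3 follow the constructions of Chen, Gao and Ren (2018) and Diakonikolas et al. (2026). The new step is that an adversary forced to make large shifts can still imitate an unrestricted adversary who controls a fraction $\epsilon\Phi(-b)$ of the data. Since $\Phi(-b)\ge\phi(b+1)$, this completes Table 1. Part 2 also shows that Theorem 2 cannot extend to adaptive locations.

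**Corollary 2 (Critical outlier strength).** Suppose Assumptions 1 and 2 hold, the contamination is fixed-location, and $\beta^*\in\mathcal B(s,a)$ with $a\ge C_a\sigma\sqrt{\ell_s/n}$. Put
$$b_*=\sqrt{\log\Big(1\vee\frac{o^2}{ns}\Big)}.$$

1. If $o^2\le ns$ or $b\ge b_*+C_b$, then $\|\hat\beta-\beta^*\|\lesssim\sigma\sqrt{(s+\log(1/\varrho))/n}$ with probability at least $1-\varrho$.
2. If $b_*\to\infty$ and $b\le b_*-1$, then for Gaussian noise and every design there is a lower rate $R$ with $R/(\sigma\sqrt{s/n})\to\infty$.

For example, take $s=n^{0.7}$, $o=n^{0.9}$, $p=n^2$ and $b=\sqrt{0.1\log n}+C_b$. For strong signals, Algorithm 1 has error $O(\sigma n^{-0.15})$. These outliers are too small for Theorem 3 of Liu and Yang, and (1.2) gives only $\sigma n^{-0.1}\log n$.

## 4 Discussion

### 4.1 Heavy-tailed noise

The proof of Theorem 1 uses the tails of $\xi$ only to count large entries, through (A.2) below. Suppose merely that $\mathbf E|\xi_i|^k\le\sigma^k$ for some $k\ge1$. Take $K_0=16/\alpha$ and use Markov's inequality in those counts. Theorem 1 then holds for the same algorithm, with $\Delta=\epsilon\{1\wedge(b-C_b)_+^{-k}\}$ for fixed locations and the other two values unchanged. In particular, a first moment suffices for the rate $\sigma\sqrt{s/n}$ in the uncontaminated model with strong signals.

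### 4.2 Limitations and future directions

For adaptive locations, our polynomial-time contamination term exceeds the minimax one by the factor $\sqrt{\log(e/\epsilon)}$. The estimator that removes this factor takes exponential time and uses $s$ and $\sigma$. For fixed locations, the bounds match in the worst case over designs, up to a constant shift in $b$. For an individual unbounded design, the logarithm in Theorem 4(3) remains, although it does not affect the threshold $b_*$. Like AC-IHT, Algorithm 1 needs the design constant $M$. Our constants are conservative, and we report no simulations.

## References

- Abramovich, F., Benjamini, Y., Donoho, D. and Johnstone, I. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34.
- Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.
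- Bellec, P. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
- Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2017). Consistent robust regression. *NeurIPS*.
- Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.
- Chinot, G. (2020). ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. arXiv:1910.10923.
- Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using ℓ1-penalized Huber's M-estimator. *NeurIPS*.
- Diakonikolas, I., Gao, C., Kane, D., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
- d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.
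- Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* 26.
- Gao, H.-Y. and Bruce, A. (1997). WaveShrink with firm shrinkage. *Statist. Sinica* 7.
- Hammouda, I., Ndaoud, M. and Seghouane, A.-K. (2024). Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.
- Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
- Liu, S. and Yang, H. (2026). Adversarial contamination meets hard thresholding: an iterative algorithm with signal adaptivity and minimax optimality. arXiv:2606.27685.
- Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22.
- Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.
- Minsker, S., Ndaoud, M. and Wang, L. (2024). Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.
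- Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. *ALT*.
- Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.
- Sasai, T. and Fujisawa, H. (2025). An easily tunable approach to robust and sparse high-dimensional linear regression. arXiv:2506.12591.
- She, Y. and Owen, A. (2011). Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.* 106.
- Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.
- Thompson, P. (2020). Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.
- Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
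- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhang, Y., Li, Z., Liu, S., Wang, X. and Yin, J. (2025). Rethinking hard thresholding pursuit: full adaptation and sharp estimation. arXiv:2501.02554.

## Appendix A Proof of Proposition 1

### A.1 Preliminary

Fix $J\subseteq[n]$, $T\subseteq[p]$ and $y>0$. By Vershynin (2010, Remark 5.40), with probability at least $1-2e^{-y}$,
$$\big\|X_{J,T}^\top X_{J,T}-|J|\Sigma_{T,T}\big\|\le C\big(\sqrt{|J|(|T|+y)}+|T|+y\big),\quad\text{so}\quad\|X_{J,T}\|^2\le C(|J|+|T|+y). \tag{A.1}$$
If $Z$ is a sum of independent Bernoulli variables, then $\mathbf Ee^Z\le e^{2\mathbf EZ}$. Hence
$$\mathbf P(Z>2\mathbf EZ+x+3)\le\varrho/20. \tag{A.2}$$

We also use a *weighted union bound*. Suppose that, for each $T\supseteq S^*$, a statement with parameter $y$ fails with probability at most $2e^{-y}$. Take $y_T=2f\ell_f+x+\log80$, where $f=|T\setminus S^*|$. Since $\binom pf\le e^{f\ell_f}$ and $\sum_fe^{-f\ell_f}\le2$, all the statements hold outside an event of probability $\varrho/20$. Moreover, $|T|+y_T\le7d(T)$.

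Fewer than twenty exceptional events appear below, each of probability at most $\varrho/20$.

### A.2 Parts 1 to 3

There are at most $e^{3\nu n}$ sets $T$ of size $3m\wedge p$, and $m\le\nu n$. Apply (A.1) with $J=[n]$ and $y=3\nu n+x+4$. For small $\nu$ and $c_0$, every such sample covariance is within $1/(2M)$ of $\Sigma_{T,T}$. Since $\Sigma\preceq MI_p$, part 1 follows.

There are at most $(e/\alpha_0)^{\alpha_0n}$ sets $J$ of size $\lfloor\alpha_0n\rfloor$. A union bound over $(J,T)$ in (A.1) gives
$$\|X_{J,T}\|^2\le Cn\{\alpha_0\log(e/\alpha_0)+\nu+c_0\}.$$
Fix $\alpha_0$ so that $C\alpha_0\log(e/\alpha_0)\le1/(16M)$. Part 2 follows for small $\nu$ and $c_0$.

Part 3 follows from (A.2), because $\mathbf P(|\xi_i|>K_0\sigma)\le2e^{-K_0^2/2}=\alpha/16$.

### A.3 Parts 4 and 5

**Partial sums.** Let $I\subseteq[n]$ and $\zeta\in\mathbb R^n$ be jointly independent of $X$, and condition on them. List $I$ as $i_1,i_2,\dots$ in decreasing order of $\zeta_i$. For a unit vector $u$, Doob's maximal inequality gives
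$$\mathbf P\Big(\max_k\sum_{l\le k}X_{i_l}u>v\Big)\le e^{-v^2/(2Mn)}.$$
Take a $1/2$-net of the unit sphere of $\mathbb R^T$, of size at most $5^{|T|}$, and apply the weighted union bound. This gives
$$\sup_{v\in\mathbb R}\Big\|\sum_{i\in I}\mathbf 1(\zeta_i>v)X_{i,T}\Big\|\le C\sqrt{n\,d(T)}\quad\text{for all }T\supseteq S^*.$$
With $(I,\zeta)=([n],\xi)$, this proves part 4.

Next, $\psi_\tau(r)=\int\psi_\tau'(v)\mathbf 1(r>v)\,dv$ and $\int|\psi_\tau'|=4\tau$. So the same event gives
$$\|X_{I,T}^\top\psi_\tau(\zeta_I)\|\le4C\tau\sqrt{n\,d(T)}\quad\text{for all }\tau\ge0\text{ and }T\supseteq S^*. \tag{A.3}$$

**Oblivious contamination.** Apply (A.3) with $(I,\zeta)=([n],r^*)$.

**Adaptive contamination.** The vector $w=\psi_\tau(r^*)-\psi_\tau(\xi)$ is $o$-sparse, and $\|w\|\le2\tau\sqrt o$. By (A.1), a union bound over $J$ and the weighted union bound,
$$\|X_{J,T}\|^2\le C\{o\log(e/\epsilon)+d(T)\}\quad\text{for all }|J|\le o\text{ and }T\supseteq S^*.$$
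Hence $\|X_{\cdot,T}^\top w\|\le C\tau(n\Delta_{\rm ad}+\sqrt{n\,d(T)})$. Add (A.3) with $(I,\zeta)=([n],\xi)$. This argument covers every $\tau$ and all three kinds of contamination, so it also proves the last sentence of part 5.

**Fixed-location contamination.** Let $J=\{i\in O^*:|\xi_i|\ge(b-C_b)\sigma\}$. This set is independent of $X$. Given $O^*$, its expected size is at most $2n\Delta$. So (A.2) gives
$$|J|\le4n\Delta+x+3\le4n\Delta+3\sqrt{n\,d(T)}.$$
Let $\tau\le C_2\sigma$. For $i\in O^*\setminus J$ we have $|r_i^*|\ge b\sigma-|\xi_i|>C_b\sigma\ge2\tau$, so $\psi_\tau(r_i^*)=0$. With $I=[n]\setminus O^*$, it follows that
$$X_{\cdot,T}^\top\psi_\tau(r^*)=X_{I,T}^\top\psi_\tau(\xi_I)+X_{J,T}^\top\psi_\tau(r^*_J).$$
The first term is bounded by (A.3). For the second, apply (A.1) conditionally on $J$, with the weighted union bound. Its norm is at most
$$\tau\sqrt{|J|}\,\|X_{J,T}\|\le C\tau\big(|J|+\sqrt{n\,d(T)}\big).$$
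This proves part 5. The resulting constant $C_1$ depends on none of the other named constants. ∎

## Appendix B Proof of Theorem 1

We show that the residual quantile tracks the current error, that the gradient step contracts, and that thresholding nearly preserves the contraction. The argument is deterministic on the event of Proposition 1.

### B.1 Preliminary

Decrease $\nu$ and then $c_0$ so that
$$C_1\sqrt{\nu+c_0}\le4c_1,\qquad c_0\le\alpha/4,\qquad \lceil1+\omega^{-2}\rceil c_0\le\nu.$$
The integer $k=p\wedge\lceil1+\omega^{-2}\rceil s$ then satisfies $k\ell_k\le\nu n$. Therefore
$$m=p\quad\text{or}\quad m\ge(1+\omega^{-2})s. \tag{B.1}$$
In particular, $m\ge s$. By part 1 of Proposition 1, every $2m$-sparse $h$ satisfies
$$\#\{i:|X_ih|>y\|h\|\}\le2Mn/y^2\quad\text{for all }y>0. \tag{B.2}$$

### B.2 Three lemmas

**Lemma 1 (Residual scale).** Let $\beta$ be $m$-sparse. Put $h=\beta-\beta^*$, $r=Y-X\beta$ and $q=|r|_{(\lceil\alpha n\rceil)}$. Then
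$$c_1\|h\|\le q\le K_0\sigma+\sqrt{8M/\alpha}\,\|h\|.$$

*Proof.* Put $v=Xh$. Each of the conditions $\theta_i^*\ne0$, $|\xi_i|>K_0\sigma$ and $|v_i|>\sqrt{8M/\alpha}\|h\|$ holds for at most $\alpha n/4$ indices. This gives the upper bound.

For the lower bound, (B.2) shows that at most $\alpha_0n$ entries of $v$ exceed $\sqrt{2M/\alpha_0}\|h\|$ in absolute value. By parts 1 and 2 of Proposition 1, the squares of the other entries sum to at least $n\|h\|^2/(4M)$. Hence
$$\|v\|_1\ge\frac n{4M}\sqrt{\frac{\alpha_0}{2M}}\,\|h\|=8c_1n\|h\|.$$
The set $T=S^*\cup\operatorname{supp}(\beta)$ has $d(T)\le(c_0+\nu)n$. So part 4 gives $|\varsigma^\top v|\le4c_1n\|h\|$, and
$$\sum_i(-\varsigma_iv_i)_+=\tfrac12\big(\|v\|_1-\varsigma^\top v\big)\ge2c_1n\|h\|.$$
Let $J=\{i:\theta_i^*\ne0\text{ or }|r_i|>q\}$. Then $|J|\le2\alpha n$, so Cauchy–Schwarz gives $\|v_J\|_1\le2\sqrt{M\alpha}\,n\|h\|=c_1n\|h\|$. For $i\notin J$,
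$$q\ge|\xi_i-v_i|\ge\varsigma_i(\xi_i-v_i)\ge-\varsigma_iv_i.$$
Thus $nq\ge\sum_{i\notin J}(-\varsigma_iv_i)_+\ge c_1n\|h\|$. ∎

**Lemma 2 (Contraction).** Let $\beta$ be $m$-sparse and let $\bar\beta$ be supported in $S^*$. Put $r=Y-X\beta$ and $\bar r=Y-X\bar\beta$. Suppose $|r_i|\vee|\bar r_i|\le\tau$ outside a set $J$ with $|J|\le\alpha_0n$. Let $H=\beta+X^\top\psi_\tau(r)/(2Mn)$. Then, for every $T\supseteq S^*$ with $|T|\le2m$,
$$\|(H-\bar\beta)_T\|\le(1-8\omega)\|\beta-\bar\beta\|+\tfrac1n\|X_{\cdot,T}^\top\psi_\tau(\bar r)\|.$$

*Proof.* Put $h=\beta-\bar\beta$. Since $\psi_\tau$ is 1-Lipschitz, $\psi_\tau(r)=\psi_\tau(\bar r)-DXh$ for a diagonal matrix $D$ with entries in $[-1,1]$. We can take $D_{ii}=1$ for $i\notin J$. Thus
$$H-\bar\beta=\Big(I_p-\frac{X^\top DX}{2Mn}\Big)h+\frac{X^\top\psi_\tau(\bar r)}{2Mn}.$$
For every $3m$-sparse unit vector $u$,
$$2Mn\ge u^\top X^\top DXu\ge\|Xu\|^2-2\|X_{J,\cdot}u\|^2\ge\frac n{4M}.$$
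The set $T\cup\operatorname{supp}(\beta)$ has size at most $3m$ and contains $\operatorname{supp}(h)$. The corresponding principal submatrix of $I_p-X^\top DX/(2Mn)$ has spectrum in $[0,1-1/(8M^2)]=[0,1-8\omega]$. The claim follows. ∎

**Lemma 3 (Step-up thresholding).** Apply Step 3 to a vector $H$, with any $\lambda_1\ge\dots\ge\lambda_m\ge0$. Let $\beta^+$ be the result and $\hat S$ the retained set. Let $\bar\beta$ be supported in $S^*$. Put $h^+=\beta^+-\bar\beta$, $T=S^*\cup\hat S$ and $f=|\hat S\setminus S^*|$. Then $f\lambda_{\hat k}^2\le\|h^+\|^2$ whenever $f\ge1$, and
$$(1-2\omega)\|h^+\|\le\|(H-\bar\beta)_T\|+V+W_{\bar\beta}(\lambda_s/\omega),\qquad V^2:=\sum_{i=1}^s(\lambda_i-\lambda_s)^2.$$

*Proof.* On $\hat S\setminus S^*$ we have $|h_j^+|=|H_j|\ge\lambda_{\hat k}$. This gives the first claim.

Let $U=S^*\setminus\hat S$, and put $w_j=(|H_j|-\lambda_s)_+$ for $j\in U$. We claim that
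$$\|w\|\le V+\omega\|h^+\|. \tag{B.3}$$
Suppose first that $\hat k+|U|\le m$. By maximality of $\hat k$, the $i$-th largest absolute entry of $H_U$ is at most $|H|_{(\hat k+i)}<\lambda_{\hat k+i}\le\lambda_i$. So $\|w\|\le V$.

Otherwise $m<p$, and (B.1) gives $f=\hat k+|U|-|S^*|>s/\omega^2$. Each $|H_j|$ with $j\in U$ is at most $\min_{l\in\hat S\setminus S^*}|H_l|\le\|h^+\|/\sqrt f$. So $\|w\|\le\omega\|h^+\|$. This proves (B.3).

The vector $h^+$ is supported in $T$, and its coordinates fall into three groups.

- On $\hat S$, we have $h_j^+=H_j-\bar\beta_j$.
- If $j\in U$ and $|\bar\beta_j|\ge\lambda_s/\omega$, then $|h_j^+|=|\bar\beta_j|\le|H_j-\bar\beta_j|+w_j+\omega|h_j^+|$.
- The remaining coordinates have total norm at most $W_{\bar\beta}(\lambda_s/\omega)$.

The triangle inequality gives $(1-\omega)\|h^+\|\le\|(H-\bar\beta)_T\|+\|w\|+W_{\bar\beta}(\lambda_s/\omega)$. Now apply (B.3). ∎

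### B.3 The recursion

Every iterate is $m$-sparse. Put $h=\beta^t-\beta^*$ and $h^+=\beta^{t+1}-\beta^*$, and let $\tau=Kq$ be the current threshold. Lemma 1 gives
$$\tau\le C_2(\sigma\vee\|h\|),\qquad (K-1)q\ge\sqrt{4M/\alpha_0}\,\|h\|.$$
At most $\alpha n\le\alpha_0n/2$ indices have $|r_i^t|>q$. By (B.2), at most $\alpha_0n/2$ have $|X_ih|>(K-1)q$. All other indices satisfy $|r_i^t|\vee|r_i^*|\le\tau$. So Lemma 2 applies with $\bar\beta=\beta^*$.

Take $T$ and $f$ as in Lemma 3. Since $(\lambda_i-\lambda_s)^2\le\lambda_i^2-\lambda_s^2$ for $i\le s$,
$$V^2\le\frac{A^2\tau^2}n\sum_{i=1}^s\log\frac si\le\frac{A^2\tau^2s}n.$$
If $f\ge1$, then $f\ell_f=f\ell_{\hat k}+f\log(\hat k/f)\le f\ell_{\hat k}+s$, because $\hat k-f\le s$. The first claim of Lemma 3 therefore gives $\tau^2f\ell_f/n\le\|h^+\|^2/A^2+\tau^2s/n$. This also holds for $f=0$. As $A=C_1/\omega$,
$$C_1\tau\sqrt{d(T)/n}\le C_1\tau\sqrt{(2s+x)/n}+\omega\|h^+\|.$$
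Thus the noise on the false positives is absorbed by the new error.

Combining Lemmas 2 and 3 with part 5 of Proposition 1, we obtain
$$(1-3\omega)\|h^+\|\le(1-8\omega)\|h\|+C\tau\Big(\sqrt{\frac{s+x}n}+\Delta'\Big)+W_{\beta^*}\Big(\frac{A\tau}\omega\sqrt{\frac{\ell_s}n}\Big). \tag{B.4}$$
Here $\Delta'=\Delta$ if $\tau\le C_2\sigma$, and $\Delta'=\Delta_{\rm ad}$ otherwise. Let $R$ be the expression in braces in Theorem 1.

If $\|h\|\le\sigma$, then $\tau\le C_2\sigma$, and the last two terms of (B.4) sum to at most $CR$.

If $\|h\|>\sigma$, then $\tau\le C_2\|h\|$. Since $\Delta'\le\Delta_{\rm ad}$ and $W_{\beta^*}(y)\le y\sqrt s$, those terms sum to at most
$$C\big(\sqrt{c_0}+c_0\sqrt{\log(e/c_0)}\big)\|h\|\le\omega\|h\|$$
for small $c_0$.

In both cases, $(1-3\omega)\|h^+\|\le(1-7\omega)\|h\|+CR$. Since $1-7\omega\le(1-3\omega)\kappa$, we get $\|h^+\|\le\kappa\|h\|+C'R$. Iterating from $\beta^0=0$ proves the theorem. ∎

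## Appendix C Proof of Theorem 2

Write $\tau=\tau^\ddagger$, $\lambda=\lambda^\ddagger$, $I=[n]\setminus O^*$ and $r^\dagger=Y-X\beta^\dagger$.

**The oracle fit.** Condition on $(X,O^*)$, with $X$ satisfying parts 1 and 2 of Proposition 1. Then $\Lambda_{\min}(X_{I,S^*}^\top X_{I,S^*})\ge n/(4M)$, and $r_I^\dagger$ is an orthogonal projection of $\xi_I$. Each of the following is a linear form in $\xi$:

- $u^\top(\beta^\dagger-\beta^*)$ for a unit vector $u$, with squared coefficient norm at most $4M/n$;
- $X_{I,j}^\top r_I^\dagger/n$, with squared coefficient norm at most $2M/n$;
- $r_i^\dagger-\sqrt n\theta_i^*=\xi_i-X_i(\beta^\dagger-\beta^*)$, with squared coefficient norm at most $3/2$.

For the last bound with $i\in O^*$, we used $\|X_{i,S^*}\|^2\le n/(8M)$. Apply sub-Gaussian tail bounds, with union bounds over coordinates and over a net in $\mathbb R^{S^*}$. For large $C_3$ and small $c_0$, with conditional probability at least $1-\varrho$,
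$$\|\beta^\dagger-\beta^*\|\le\frac\sigma2,\quad\|\beta^\dagger-\beta^*\|_\infty\le\lambda,\quad\frac{\|X_{I,\cdot}^\top r_I^\dagger\|_\infty}n\le\omega\lambda,\quad\|r^\dagger-\sqrt n\theta^*\|_\infty\le\frac\tau2.$$
Intersect this event with that of Proposition 1. Then $|r_i^\dagger|\le\tau/2$ on $I$, and $|r_i^\dagger|\ge5\tau/2$ on $O^*$. Hence $X^\top\psi_\tau(r^\dagger)=X_{I,\cdot}^\top r_I^\dagger$, and this vector vanishes on $S^*$. Also, $|\beta_j^\dagger|\ge\lambda/\omega$ on $S^*$.

**Convergence.** By Corollary 1, $\|\tilde\beta^0-\beta^\dagger\|\le\sigma$ for small $c_0$. Suppose $h=\tilde\beta^t-\beta^\dagger$ has norm at most $\sigma$, and put $h^+=\tilde\beta^{t+1}-\beta^\dagger$. By (B.2), the set $O^*\cup\{i:|X_ih|>\tau/2\}$ has size at most $o+8Mn\sigma^2/\tau^2\le\alpha_0n$.

Apply Lemmas 2 and 3 with $\bar\beta=\beta^\dagger$. Here $V=0$ and $W_{\beta^\dagger}(\lambda/\omega)=0$, so
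$$(1-2\omega)\|h^+\|\le(1-8\omega)\|h\|+\omega\lambda\sqrt f\le(1-8\omega)\|h\|+\omega\|h^+\|.$$
Thus $\|h^+\|\le\kappa\|h\|$, and the first claim follows by induction.

**Supports.** For $t\ge C\log n$, we have $\|h\|<\lambda$ and $\|Xh\|_\infty\le\sqrt{2Mn}\|h\|\le\tau/2$. All nonzero entries of $\tilde\beta^t$ and $\beta^\dagger$ are at least $\lambda$ in absolute value, so their supports coincide. Finally, the residuals of $\tilde\beta^t$ exceed $\tau$ in absolute value exactly on $O^*$. Hence $\operatorname{supp}(\tilde\theta^t)=O^*$. ∎

## Appendix D Proof of Theorem 3

By scaling, take $\sigma=1$. Let $X_i^\circ$ and $\xi_i^\circ$ be the differences of the clean rows and of the noise variables. The $X_i^\circ$ are i.i.d., symmetric and independent of $\xi^\circ$. For all but at most $o$ indices, $(\bar X_i,\bar Y_i)=(X_i^\circ,X_i^\circ\beta^*+\xi_i^\circ)$.

We use the Vapnik–Chervonenkis inequality in the following form. Let $U_1,\dots,U_N$ be i.i.d. in $\mathbb R^k$, and fix $w\in[-1,1]^N$. With probability at least $1-e^{-y}$, every half-space $E$ satisfies
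$$\Big|\sum_iw_i\{\mathbf 1(U_i\in E)-\mathbf P(U_i\in E)\}\Big|\le C\sqrt{N(k+y)}. \tag{D.1}$$
The bound in expectation is in Vershynin (2018, Section 8.3), with the weights removed by the contraction principle after symmetrization. The bounded differences inequality gives the tail.

For small $c_0$, the following hold together with probability at least $1-\varrho$.

1. For every $2s$-sparse $h$, at least $3\kappa_0N/4$ indices have $|X_i^\circ h|\ge\kappa_0\|h\|$. This follows from (3.1), (D.1) and a union bound over at most $e^{2s\ell_s}$ supports.
2. At most $\kappa_0N/4$ indices have $|\xi_i^\circ|>L-1$. Each does so with probability at most $\kappa_0/8$, and Hoeffding's inequality applies.
3. For every $T\supseteq S^*$ and every $h$ supported in $T$, $\ |\sum_i\chi(\xi_i^\circ)\operatorname{sign}(X_i^\circ h)|\le C\sqrt{n\,d(T)}$. To see this, condition on $\xi^\circ$. The signs are centered by symmetry, so (D.1) and the weighted union bound apply.

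Let $\beta$ be $s$-sparse. Put $h=\beta-\beta^*$, $\delta=\|h\|\wedge1$ and $v_i=X_i^\circ h$. Let $f=|\operatorname{supp}(\beta)\setminus S^*|$ and $g=|S^*\setminus\operatorname{supp}(\beta)|$. For clean data, the $i$-th summand of $G(\beta,\beta^*)$ equals
$$\operatorname{sign}(v_i)\{\chi(\xi_i^\circ)-\chi(\xi_i^\circ-v_i/2)\}-\operatorname{sign}(v_i)\chi(\xi_i^\circ).$$
The first term is always nonnegative. By facts 1 and 2, it is at least $\kappa_0\delta/2$ for at least $\kappa_0N/2$ indices. Contamination changes the sum by at most $2Lo$. Also, $f\ell_f\le f\ell_s+s$, since $f\le s$. With $c_2=\kappa_0^2/16$ and $\mu=C_4\ell_s/n$, fact 3 gives
$$G(\beta,\beta^*)\ge4c_2\delta^2-C\delta\Big(\epsilon+\sqrt{\frac{s+x+f\ell_s}n}\Big)+\mu(f-g)\ge2c_2\delta^2-C_4\Big(\epsilon^2+\frac{s+x}n\Big)-\mu g,$$
provided $C_4$ is large enough.

Let $s_w$ count the $j\in S^*$ with $|\beta_j^*|^2<\mu/c_2$. Then $g\le s_w+\min(s,c_2\|h\|^2/\mu)$. For small $c_0$ we have $\mu s\le c_2$, so $\mu g\le\mu s_w+c_2\delta^2$. Therefore every $s$-sparse $\beta$ satisfies
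$$G(\beta,\beta^*)\ge c_2(\|\beta-\beta^*\|\wedge1)^2-R^2,\qquad R^2:=C_4\Big(\epsilon^2+\frac{s+x+s_w\ell_s}n\Big).$$
Since $G$ is antisymmetric, $\sup_{\beta'}G(\beta^*,\beta')\le R^2$. By the definition of $\check\beta$, it follows that $G(\check\beta,\beta^*)\le R^2+1/n$. Hence
$$c_2(\|\check\beta-\beta^*\|\wedge1)^2\le2R^2+1/n.$$
For small $c_0$, the right side is less than $c_2$, so the minimum with 1 can be dropped. ∎

## Appendix E Proof of the minimax lower bounds

### E.1 Preliminary

Take $\sigma=1$. We use Fano's inequality in the following form. Suppose $N\ge4$ parameters are $2r$-separated, and each of their laws has Kullback–Leibler divergence at most $\frac18\log N$ from one reference law. Then, under one of these laws, any estimator errs by at least $r$ with probability at least $3/8$. If two $2r$-separated parameters have the same law, the same holds with probability $1/2$. Both probabilities stay above $1/4$ if each law is changed by at most $0.11$ in total variation.

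For $\delta>0$, let $\beta^0$ have its first $s$ entries equal to $a+2\delta$ and the others zero. The ball of radius $\delta$ around $\beta^0$, within the first $s$ coordinates, lies in $\mathcal B(s,a)$. By a volume argument, it contains a $\delta/4$-separated set $\mathcal N_\delta$ of size at least $4^s$.

### E.2 Theorem 4, part 1

Take $\theta^*=0$ and $O^*=\emptyset$. The divergence between the laws of $\beta$ and $\beta'$ is at most $nM\|\beta-\beta'\|^2/2$. Fano's inequality on $\mathcal N_\delta$, with $\delta=c\sqrt{s/n}$, gives the first rate. It also gives the second when $p/s\le e^6$.

If $p/s>e^6$, there are at least $\exp\{0.233\,s\log(p/s)\}\ge4$ binary vectors of weight $s$ with pairwise Hamming distances at least $s/2$ (Massart, 2007, Lemma 4.10). Multiply them by $c\sqrt{\ell_s/n}\ge a$. Fano's inequality, with reference parameter $0$, gives the second rate.

### E.3 Theorem 4, part 2

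We may assume $o\ge1$. Let $\delta=\epsilon/(5\sqrt M)$, and let $\beta^1$ be $\beta^0$ with its first entry increased by $\delta$. Let $p_{i0}$ and $p_{i1}$ be the conditional densities of the $i$-th clean response given $X_i$.

Under $\beta^k$, the adversary keeps a clean response $y$ with probability $(p_{i0}\wedge p_{i1})(y)/p_{ik}(y)$. Otherwise it reports a large constant $R_0$. The resulting laws are identical for $k=0$ and $k=1$. The expected number of replacements is at most $n\delta\,\mathbf E|X_{11}|/2\le o/10$.

To make this rule admissible, leave the sample unchanged if it would require more than $o$ replacements, or a shift smaller than $b$. By Markov's inequality, this has probability at most $0.11$ for large $R_0$. The two-point bound completes the proof.

### E.4 Theorem 4, part 3

Again assume $o\ge1$. Put $\pi=\epsilon/10$, $w=\Phi(-b)$ and $\phi_\mu=\phi(\cdot-\mu)$. Let $g$ be the $\mathcal N(0,4)$ density. By the mean value theorem, there is an absolute constant $c_3\in(0,1]$ such that $c_3|\phi_\mu-\phi|\le|\mu|g$ for all $|\mu|\le1$. With $\mu_0=c_3\pi w=c_3\epsilon_b/10$, the function
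$$Q_\mu=g+\frac{1-\pi}{\pi w}(\phi-\phi_\mu)\,\mathbf 1(|\mu|\le\mu_0)$$
is therefore a probability density for every $\mu$.

**The adversary.** Under a parameter $\beta$, put $\mu_i=X_i(\beta-\beta^0)$. Mark each index with probability $\pi$, independently of everything else. For a marked $i$, draw $V_i\sim Q_{\mu_i}$, independently of $\xi$ given $X$. Define the event
$$E_i=\{V_i\ge\mu_i,\ \xi_i\le-b\}\cup\{V_i<\mu_i,\ \xi_i\ge b\}.$$
On $E_i$, report $X_i\beta^0+V_i$. This shifts the clean response by $|V_i-\mu_i-\xi_i|\ge b$. Off $E_i$, report $X_i\beta^0+R_0$.

The event $E_i$ has conditional probability exactly $w$ given $(X,V_i)$. So, given $X$, the variables $Y_i-X_i\beta^0$ are independent with laws
$$(1-\pi)\phi_{\mu_i}+\pi wQ_{\mu_i}+\pi(1-w)\,\mathrm{Dirac}(R_0). \tag{E.1}$$
If $|\mu_i|\le\mu_0$, this equals the law for $\mu_i=0$. Otherwise, its divergence from that law is at most $\mu_i^2/2$, by convexity.

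**Admissibility.** Let $O^*$ be the marked set if it has at most $o$ elements. Otherwise let $O^*=\emptyset$ and leave the sample unchanged. If reporting $X_i\beta^0+R_0$ would require a shift smaller than $b$, shift by $b$ instead. Then $O^*$ is independent of $(X,\xi)$, and the contamination has strength $b$. For finitely many parameters and large $R_0$, these changes alter each law by at most $0.11$ in total variation.

**Bounded covariate.** Suppose $|X_{11}|\le\sqrt M$. Increasing the first entry of $\beta^0$ by $\delta=\mu_0/\sqrt M$ leaves (E.1) unchanged. The two-point bound gives the lower rate $\epsilon_b$.

**General design.** Let $\beta\in\mathcal N_\delta$. By Cauchy–Schwarz and Assumption 1, the divergence of the sample generated by (E.1) from the one under $\beta^0$ is at most
$$\frac n2\,\mathbf E\big[\mu_1^2\mathbf 1(|\mu_1|>\mu_0)\big]\le Cn\delta^2\exp\Big(-\frac{\mu_0^2}{4M\delta^2}\Big).$$
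Put $z=n\epsilon_b^2/s$ and $\delta=c\,\epsilon_b/\sqrt{\log(e+z)}$. For small $c$, the exponential is at most $1/(e+z)$. The divergence is then at most $Cc^2s\le\frac18\log4^s$, and Fano's inequality completes the proof. ∎

### E.5 Proof of Corollary 2

If $o^2\le ns$, then $\Delta\le\epsilon\le\sqrt{s/n}$. If $o^2>ns$ and $b\ge b_*+C_b$, then $\Delta\le\epsilon e^{-b_*^2/2}=\sqrt{s/n}$. In both cases, Corollary 1 gives part 1.

For part 2, we have $\Phi(-b)\ge\Phi(1-b_*)\ge\frac12\phi(b_*-\frac12)$ and $n\epsilon^2/s=e^{b_*^2}$. Hence $z=n\epsilon_b^2/s\gtrsim e^{b_*}\to\infty$. By Theorem 4(3),
$$R=\sigma\sqrt{\frac sn}\,\sqrt{\frac z{\log(e+z)}}$$
is a lower rate, and its last factor diverges. ∎
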